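\documentclass[1p, times]{elsarticle}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\begin{document}
\begin{frontmatter}
\title{An Optimal Policy for Three Queues with Size-Independent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a server that attends three Poisson queues without observing them and empties one queue per period. Liu and Wang found the optimal policy for two queues. For three queues and any discount factor, we show that an optimal cycle brings the two slower queues close together at most four times, with monotone service intervals in between. For the long-run average cost we solve the problem completely: one of a bounded number of explicit cycles is optimal, and it can be found in polynomial time. This settles the cases of the three-machine maintenance problem left open by Anily, Glass and Hassin in 1999.
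\end{abstract}
\end{frontmatter}

\section{Introduction}

A server that is shared by several queues must often run on a timetable fixed in advance. We study such timetables for a system in which 1) customers join three queues according to Poisson processes; 2) a single server visits one queue in each period; 3) a visit removes everyone who was waiting when it began. The goal is to minimize the expected waiting time.

An airport shuttle that makes round trips to three hotels is an example. For two hotels, Liu and Wang \cite{LW} proved that it is optimal to repeat one trip to the quiet hotel and a fixed number of trips to the busy one. A third hotel brings a new difficulty. Each of the two quieter hotels has a preferred interval between trips, and the two rhythms usually collide. The cheapest way to avoid the collisions depends on the arithmetic of the two intervals.

We state the model in Section \ref{sec:model}. In Section \ref{sec:any}, we extend the structure theorem of \cite{LW} to three queues, for all arrival rates and all discount factors. In Sections \ref{sec:avg} and \ref{sec:k}, we determine an optimal policy for the long-run average cost. In the main case, the Euclidean algorithm is run on the two preferred intervals until a remainder is at most $3$. This produces two vectors $A$ and $B$, and the numbers of visits to the slower queues in an optimal cycle are given by $B$ or by $A+(k+1)B$. We give a formula for $k$ and obtain a polynomial-time algorithm for all rates. Section \ref{sec:num} works out an example. For a fixed discount factor below one, we prove the structure but do not obtain a formula for the cycle.

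\section{Literature Review}

Under the average cost, our problem is the maintenance scheduling problem of Anily, Glass and Hassin \cite{AGH98}. They proved that an optimal cyclic schedule exists and solved the case of two machines. Their general exact method searches a state graph whose size grows with the ratios of the rates. The work closest to ours is their paper on three machines \cite{AGH99}. It finds optimal schedules for part of the parameter range, and gives a heuristic within $3.33\%$ of the optimum for the rest. To our knowledge, the remaining cases have not been solved since, and no polynomial-time exact algorithm was known.

For an arbitrary number of machines, there are constant-factor algorithms \cite{BBNS}, an approximation scheme \cite{KSY}, and integer programs for a prescribed cycle length \cite{GKS}. The exact two-queue solution has been extended to more general costs \cite{AB} and, in the study of the age of information, to unequal service times \cite{GAU}. For more than two sources, \cite{GAU,LUA} propose heuristics.

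Several of our tools are standard. Viewing the delay of the fastest queue as a setup cost for the others is in the spirit of the lower bounds in \cite{AGH98,AGH99}. We linearize the average cost as in \cite{D}, space visits evenly by rounding as in \cite{H}, and use basic dynamic programming \cite{P}. The Euclidean algorithm is also known to arrange two symbols evenly when their multiplicities are given \cite{GB}. Here it is used to find the multiplicities.

\section{Model and Analysis}\label{sec:model}

The queues $Q_1,Q_2,Q_3$ have arrival rates $\lambda_1=a$, $\lambda_2=b$, $\lambda_3=c$, where $a\ge b\ge c>0$. We call $Q_2$ and $Q_3$ \emph{slow}. A state-independent policy is a sequence over $\{1,2,3\}$ that names the queue visited in each period. The \emph{age} $\alpha_i(t)$ is the time since the last visit to $Q_i$, and is zero if $Q_i$ is visited in period $t$. A \emph{gap} is the time between consecutive visits to the same queue.

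With the accounting of \cite{LW}, the expected waiting time incurred in period $t$ is $(a+b+c)/2$ plus
\begin{equation}\label{eq:cost}
a\alpha_1(t)+b\alpha_2(t)+c\alpha_3(t).
\end{equation}
We drop the constant. The initial queue lengths enter as initial ages. For $0<\gamma<1$ we minimize the sum of (\ref{eq:cost}) discounted by $\gamma^t$. We write $\gamma=1$ for the upper limit of its time average.

Let $H(g)=\sum_{i=0}^{g-1}(g-i)\gamma^i$, and define the integers $2\le p\le q_0$ by
\begin{equation}\label{eq:pq}
H(p-1)\le a/b<H(p),\qquad H(q_0-1)\le a/c<H(q_0).
\end{equation}
These are the optimal cycle lengths in \cite{LW} when $Q_1$ shares the server with $Q_2$ alone or with $Q_3$ alone. For $\gamma=1$ we have $H(g)=g(g+1)/2$, so $p\ge4$ exactly when $a\ge 6b$.

\section{State-Independent Policies}

\subsection{Optimal structure for any discount factor}\label{sec:any}

An \emph{encounter} is an occurrence of one of the words $23$, $32$, $213$, $312$.

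\begin{theorem}\label{thm:any}
For every $\gamma\in(0,1]$, there is an optimal state-independent policy that eventually repeats a cycle with the following properties.
\begin{enumerate}
\item[(i)] $Q_1$ is visited in any three consecutive periods, and no slow queue is visited twice in a row.
\item[(ii)] Each of the four encounters occurs at most once per cycle.
\item[(iii)] If a visit to $Q_2$ belongs to no encounter, and $g,g'$ are the gaps before and after it, then $g>p$ implies $g'\ge g$, and $g<p$ implies $g'\le g$. The same holds for $Q_3$ with $q_0$ in place of $p$.
\end{enumerate}
\end{theorem}

Thus the gaps of each slow queue are monotone between encounters. If there is no encounter, they are constant, which is the structure found in \cite{LW}.

We first assume that $\gamma<1$ and that all inequalities in (\ref{eq:pq}) are strict. Fix an optimal policy whose next action is a function of the age vector. We establish three claims about it.

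\begin{claim}\label{cl:1}
The policy eventually repeats a cycle in which no age vector occurs twice.
\end{claim}

\begin{claim}\label{cl:2}
This cycle satisfies (i) and (ii).
\end{claim}

\begin{claim}\label{cl:3}
This cycle satisfies (iii).
\end{claim}

{\noindent\bf Proof of Claim \ref{cl:1}.} If $Q_i$ is not visited in three consecutive periods, then another queue is visited twice in them. Give the second of these visits, at time $t$, to $Q_i$. This saves at least $\gamma^tc\alpha_i(t)$. It raises the age of the other queue by at most $2$ from then on, and so costs at most $2a\gamma^t/(1-\gamma)$. Hence all ages are at most $1+2a/(c(1-\gamma))$ after the first two periods, and only finitely many age vectors occur. \hfill$\Box$

\medskip
{\noindent\bf Proof of Claim \ref{cl:2}.} Let $\{i,j\}=\{2,3\}$, and list ages in the order $(1,i,j)$. The optimal future cost is nondecreasing in the ages.

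Suppose that $ii$ occurs. Let $\alpha_j\ge1$ be the age of $Q_j$ at the first of these visits, and let $W$ be the optimal cost from the second one on. The second period costs at least $J=2a+\lambda_j(\alpha_j+1)$ and lowers no age, so $W\ge J+\gamma W$. If we repeat $1ji$ instead, the three periods of each round cost at most $J-a$, $J+a$ and $J$, respectively. This gives $W<J/(1-\gamma)$, a contradiction. Therefore each maximal run of slow visits alternates.

Let $V$ and $V'$ be the optimal costs from a period with ages $(0,2,1)$ and $(0,1,2)$, that period included. These ages arise at the ends of $ij1$ and $ji1$. Visiting the queues in rotation gives
\begin{equation}\label{eq:rr}
(1-\gamma^3)V\le 2\lambda_i+\lambda_j+\gamma(a+2\lambda_j)+\gamma^2(2a+\lambda_i).
\end{equation}
In particular $(1-\gamma)V\le3a$, and likewise $(1-\gamma)V'\le 3a$.

After $ij$, the server can visit $Q_1$ and pay $V$. So an occurrence of $ijij1$ would give $V>3a(1+\gamma)+\gamma^2V$, which is impossible. Runs thus have length at most three. In the same way, an occurrence of $iji1$ gives
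\begin{equation}\label{eq:iji}
V\ge3a+\lambda_j+\gamma V'.
\end{equation}
Suppose that $iji1$ occurs. Then $jij1$ does not, since adding the two versions of (\ref{eq:iji}) gives $(1-\gamma)(V+V')>6a$. There are two cases.

\begin{itemize}
\item Case 1: the letter after $iji1$ is $i$. Using the same continuation from $(0,2,1)$ gives $V\le V'+\lambda_i-(1+\gamma)\lambda_j$. With (\ref{eq:iji}), we get $(1-\gamma)V\ge(3-\gamma)a+(1+\gamma+\gamma^2)\lambda_j$. Multiplying by $1+\gamma+\gamma^2$ gives $(1-\gamma^3)V>(2+\gamma+3\gamma^2)a+(1+2\gamma)\lambda_j$, contrary to (\ref{eq:rr}).

\item Case 2: that letter is not $i$. Then at most two slow visits follow before the next visit to $Q_1$. Replace $iji1$ by $ij1i$. Discounted to the first altered period, the cost changes by at most
\[
a(\gamma+\gamma^2+\gamma^3-3)+\lambda_i(2-\gamma-\gamma^2)\le a(\gamma^3-1)<0.
\]
\end{itemize}
This proves (i). By (i), each encounter determines the age vector in its last period, so (ii) follows from Claim \ref{cl:1}. \hfill$\Box$

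\medskip
{\noindent\bf Proof of Claim \ref{cl:3}.} Let the visit be at time $t$. By (i), we have $g,g'\ge2$, and $Q_3$ is not visited within two periods of $t$. Put
\[
\Delta(g,g')=bg-b(\gamma+\cdots+\gamma^{g'-1})-a(1-\gamma).
\]
This decreases in $g'$, and $\Delta(g,g+1)=(1-\gamma)(bH(g)-a)$. If $g<p$ and $g'>g$, delaying the visit by one period changes the cost by $\gamma^t\Delta(g,g')<0$. If $g>p$ and $g'<g$, advancing it by one period changes the cost by $-\gamma^{t-1}\Delta(g-1,g'+1)<0$. Both contradict optimality. The proof for $Q_3$ is identical. \hfill$\Box$

\medskip
{\noindent\bf Proof of Theorem \ref{thm:any}.} It remains to remove the two assumptions. If equality holds in (\ref{eq:pq}), increase $a$ slightly, which leaves $p$ and $q_0$ unchanged. By the bound in Claim \ref{cl:1}, only finitely many policies arise as the increase tends to zero. One of them is optimal in the limit.

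For $\gamma=1$ we need a bound that is uniform in $\gamma$. By (i), giving one visit of $Q_1$ to a slow queue costs $Q_1$ at most $9a$. Hence all ages in the cycle are at most $9a/c+2$, and one cycle arises for a sequence of discount factors tending to $1$. For any policy, the upper limit of $(1-\gamma)$ times its discounted cost is at most its average cost, and for a cyclic policy the limit equals the average cost. Average costs do not depend on the initial ages, so this cycle is optimal for $\gamma=1$. Finally, $p$ and $q_0$ are constant for $\gamma$ near $1$, including $\gamma=1$. \hfill$\Box$

\subsection{Optimal cycles for the average cost}\label{sec:avg}

From now on $\gamma=1$. In this subsection we assume $a\ge6b$, so that $p\ge4$. We first build some candidate cycles from $p$ and an integer $q\ge p$.

A vector $(m,n)$ will count $m$ visits to $Q_3$ and $n$ visits to $Q_2$. Give $(1,0)$ the label $q$ and $(0,1)$ the label $p$. While both labels are at least $4$, replace the vector with the larger label by the sum of the two vectors, and its label by the difference of the labels. Break ties arbitrarily. We end with a vector $A=(m_A,n_A)$ with label $r\ge4$ and a vector $B=(m_B,n_B)$ with label $0\le s\le3$. By induction, $A,B$ is a basis of $\mathbb Z^2$, and
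\[
B\ge A\ge0,\qquad B\ge(1,1),\qquad sA+rB=(p,q).
\]
Moreover, there is a sign $\varepsilon=\pm1$ such that $D(m,n)=\varepsilon(mq-np)$ satisfies
\[
D(A)=r,\qquad D(B)=-s.
\]
If $s\ge1$, then $q>p$, so $A\neq(1,0)$. In that case we put
\[
k_0=\lfloor (r-4)/s\rfloor,\qquad \rho=r-k_0s\in[4,s+3].
\]

The \emph{offset} of a visit to $Q_2$ at time $x$ and a visit to $Q_3$ at time $y$ is $\varepsilon(y-x)$. A \emph{block} of type $(m,n)$ with spacings $\xi,\psi$ continues such a pair with visits at the times
\[
x+\lfloor j\xi\rfloor\quad(1\le j\le n),\qquad y+\lfloor i\psi\rfloor\quad(1\le i\le m),
\]
respectively. The next block starts from the last pair. The \emph{shift} of the block is $\varepsilon(m\psi-n\xi)$ and will be an integer. We require that $\xi,\psi\ge2$, that one of them is an integer, and that $\varepsilon(\psi-q)$ and $\varepsilon(p-\xi)$ lie both in $[0,3]$ or both in $[-3,0]$. If $m=0$, we set $\psi=q$. Then $n\xi$ and $m\psi$ are integers, and at most eight blocks have a given type and shift.

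A \emph{candidate} starts at offset $-2$, repeats one of the following, and visits $Q_1$ in all other periods.
\begin{itemize}
\item $C_B$: one block of type $B$ and shift $0$.
\item $C(k,\delta)$, if $s\ge1$: a block of type $A+kB$ and shift $\delta$, then a block of type $B$ and shift $-\delta$. Here either $k=k_0$ and $4\le\delta\le\rho$, or $k>k_0$ and $\delta=4$.
\end{itemize}

\begin{theorem}\label{thm:avg}
Let $\gamma=1$ and $a\ge6b$. Then a candidate built with $q=q_0$ or $q=q_0+1$ is an optimal state-independent policy.
\end{theorem}

Let $\mu$ be the optimal average cost, and put
\[
f_\lambda(g)=a+\lambda g(g-1)/2,\qquad \mu_b=f_b(p)/p,\qquad \mu_c=f_c(q_0)/q_0,\qquad \nu=\mu-\mu_b.
\]
The theorem is a consequence of the next three claims.

\begin{claim}\label{cl:4}
In every candidate, any two slow visits are at least two periods apart.
\end{claim}

\begin{claim}\label{cl:5}
$c(q_0-1)\le\mu_c\le\nu<c(q_0+1)$.
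\end{claim}

\begin{claim}\label{cl:6}
If $q\in\{q_0,q_0+1\}$ and $c(q-1)\le\nu\le cq$, then a candidate built with $q$ is optimal.
\end{claim}

{\noindent\bf Proof of Claim \ref{cl:4}.} Rounding down preserves distances of at least $2$, so we may ignore the rounding. As $\xi,\psi\ge2$, only visits to different queues matter.

For a block, let $L(m,n)=\varepsilon(m\psi-n\xi)$. The two coefficients of $L-D$ are both nonnegative or both nonpositive. If the block has type $P$, the offsets within it are its initial offset plus $L(X)$, for lattice points $0\le X\le P$. If $P,P'$ is a basis of nonnegative vectors, each such $X$ equals $iP+jP'$ with either $i\ge1$, $j\le0$, or $i\le0$, $j\ge0$. So if $L(P')$ is zero or opposite in sign to $L(P)$, then $L(X)$ is not strictly between $0$ and $L(P)$.

For the first block of $C(k,\delta)$, take $P'=B$. If $k=k_0$, then $L\le D$ on nonnegative vectors, so $L(B)\le0$. If $k>k_0$, then $L\ge D$ on them, so $kL(B)=4-L(A)\le4-r\le0$. For the second block, take $P'=A$. Here $(D-L)(A)\le(D-L)(B)=\delta-s\le3$, so $L(A)>0$. In both blocks the offsets therefore avoid $(-2,\delta-2)$. In $C_B$ we have $L(B)=0$ and $L(A)\ge r\ge4$, so the offsets avoid $(-2,2)$.

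Now let $(x,y)$ be a pair at which two blocks meet. It is the first or last pair of a block of type $B\ge(1,1)$, and its offset is an endpoint of the avoided interval. If it is the first pair, the next visits must therefore satisfy $x^+\ge y+2$ and $y^+\ge x+2$. If it is the last pair, the previous visits satisfy $x^-\le y-2$ and $y^-\le x-2$. In either case, visits on opposite sides of the pair are at least two periods apart. \hfill$\Box$

\medskip
{\noindent\bf Proof of Claim \ref{cl:5}.} By (\ref{eq:pq}), $b(p-1)\le\mu_b<bp$ and $c(q_0-1)\le\mu_c<cq_0$. Since $f_\lambda(g+1)-f_\lambda(g)=\lambda g$, it follows that $f_b(g)\ge\mu_bg$ and $f_c(h)\ge\mu_ch$ for all integers $g,h$.

Consider a cycle of length $T$, with gaps $g_1,\dots,g_N$ of $Q_2$ and $h_1,\dots,h_M$ of $Q_3$. Let $K$ count the occurrences of $23$ and $32$. The age of $Q_1$ is at least $1$ at each slow visit, and at least $2$ at the end of each such occurrence. Hence
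\begin{equation}\label{eq:split}
\text{cost of one cycle}\ \ge\ \sum_j f_b(g_j)+\sum_i f_c(h_i)+aK,
\end{equation}
with equality under property (i) of Theorem \ref{thm:any}. This gives $\nu\ge\mu_c$.

For the upper bound, visit $Q_2$ at the multiples of $p$. As $p\ge4$, any four consecutive periods include one at distance at least $2$ from all these visits. We can thus visit $Q_3$ only in such periods, with gaps $h\in[q_0-1,q_0+2]$. So $\nu$ is at most the maximum of the convex function $f_c(h)/h$ on this interval. Since $a<cq_0(q_0+1)/2$, its value at either endpoint $h$ is less than $c(q_0+1/h)$. \hfill$\Box$

\medskip
{\noindent\bf Proof of Claim \ref{cl:6}.} We cut an optimal cycle into pieces and simplify the pieces until a candidate appears.

\emph{Step 1: Scores.} Put
\[
\kappa=\nu q-f_c(q),\qquad u(g)=f_b(g)-\mu_bg,\qquad v(h)=f_c(h)-\nu h+\kappa,
\]
and interpolate $u,v$ linearly between integers. They are convex and nonnegative, with $u(p)=v(q)=0$. Also $\kappa\ge\nu q_0-f_c(q_0)\ge0$. Define the \emph{score} of a cycle as
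\[
\sum_j u(g_j)+\sum_i v(h_i)+aK-\kappa M.
\]
By (\ref{eq:split}), the score is at most the cost of the cycle minus $\mu T$, with equality for candidates. So an optimal cycle has score at most $0$, and it suffices to find a candidate with score at most $0$.

For a nonzero real vector $P=(m,n)\ge0$ and a \emph{correction} $e\in\mathbb R$, let
\[
F(P,e)=\min\{nu(\xi)+mv(\psi):\ \varepsilon(m\psi-n\xi)=D(P)+e\}.
\]
This function is positively homogeneous in $(P,e)$ and, by convexity of $u$ and $v$, subadditive. As $F(P,0)=0$, it is nonincreasing in $P$, and nondecreasing as $e$ moves away from $0$.

For integer data the minimum is found greedily. Start with $n$ gaps equal to $p$ and $m$ gaps equal to $q$, and make the $|e|$ cheapest unit changes in the required direction. The $i$th change of a gap of $Q_2$ costs between $(i-1)b$ and $ib$. For a gap of $Q_3$ it costs between $(i-1)c$ and $ic$. The changes can be made in rounds, each of which changes all gaps of one queue once, so that one of $\xi,\psi$ is an integer.

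If $s=0$, then $C_B$ needs no correction and has score $-\kappa m_B\le0$. Assume $s\ge1$, so that $q\ge5$. Every block of a candidate has $|e|\le2$ or $|e|\le3\min(m,n)$. Hence the greedy spacings differ from $p,q$ by at most $3$, and $\psi\ge2$. A third change of a gap of $Q_2$ can come only after $2n+m$ other changes, so $\xi\ge p-2\ge2$. The greedy spacings are therefore allowed, and we use them in every candidate. Each block then contributes $F(P,e)-\kappa m$ to the score.

Let $\varphi(w)=F(B,-w)$ for $w\ge0$, and $\varphi(w)=0$ for $w<0$. This function is convex and nondecreasing, with slope at most $3c$ on $(-\infty,3]$. Put $\ell=\rho-s\le3$. The score of $C(k_0,\rho)$ is at most $\varphi(\ell)-\kappa m_A$, so we may assume
\begin{equation}\label{eq:assume}
\varphi(\ell)>\kappa m_A.
\end{equation}

\emph{Step 2: The visit counts.} Take an optimal cycle and write $P=(M,N)=\sigma A+\tau B$. The function $G(X)=F(X,-D(X))$ is homogeneous and subadditive, with $G(p,q)=0$. Since the gaps of either queue add up to $T$, convexity gives $G(P)\le\kappa M$.

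If $\sigma\le0$, then $\tau>0$ and $(s\tau-r\sigma)B=sP-\sigma(p,q)$. This gives $G(B)\le\kappa m_B$, so $C_B$ is optimal. If $\tau\le0$, then $\sigma>0$ and $(r\sigma-s\tau)A=rP-\tau(p,q)$. This gives $\kappa m_A\ge G(A)=F(A,-r)\ge\varphi(\ell)$, contrary to (\ref{eq:assume}). So we may assume $\sigma,\tau>0$.

\emph{Step 3: Cutting the cycle.} Repeat the cycle in both directions. Let $x_n$ and $y_m$ be the visit times of $Q_2$ and $Q_3$, and let $z(m,n)=\varepsilon(y_m-x_n)$. This is a nonzero integer, and $z(X+P)=z(X)$. Walk on $\mathbb Z^2$ from the origin, adding $B$ when $z>0$ and adding $A$ when $z<0$.

The function $z$ differs by a bounded amount from the linear form $\Lambda(m,n)=\varepsilon T(m/M-n/N)$. From $sA+rB=(p,q)$ and $D(A)=r$ we get $\varepsilon(m_An_B-n_Am_B)=1$. Hence $\Lambda(A)=\tau T/(MN)>0$ and $\Lambda(B)=-\sigma T/(MN)<0$. So $\Lambda$ stays bounded along the walk, which therefore meets finitely many points modulo $P$. The walk is eventually periodic. One period advances by $tP$ for some integer $t\ge1$ and contains both signs of $z$.

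Mark the last point of each run of equal signs, and call $|z|$ its \emph{depth}. The marked points cut a period of the walk into alternating pieces of two kinds. With $d,d'$ the depths at the two ends, these are
\begin{align*}
&\text{\emph{descents}, of type } B+jA\ (j\ge0), &&\text{with } e=s-jr-d-d';\\
&\text{\emph{ascents}, of type } A+kB\ (k\ge0), &&\text{with } e=d+d'-r+ks.
\end{align*}
Give a piece of type $X=(m,n)$ the \emph{price} $F(X,e)$. Define the score of the cyclic sequence of pieces as the sum of $F(X,e)-\kappa m$, plus $a$ for each marked point of depth $1$. The pieces partition the gaps of $t$ cycles, and marked points of depth $1$ are distinct occurrences of $23$ or $32$. So this score is at most $0$.

We now alter the types and depths without increasing the score. The intermediate sequences need not come from schedules.

\emph{Step 4: The ascents.} Lowering a depth $d\ge3$ by one does not increase the price of the adjacent descent, because its correction rises but stays nonpositive. Apply the following operations as long as possible.
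\begin{itemize}
\item If an ascent has $e>0$ and a depth of at least $3$, lower that depth by one.
\item If an ascent has $e\le0$ and $k<k_0$, increase $k$ by one. If $e$ becomes positive, lower depths of at least $3$ until $e=0$. This is possible because the new $k$ has $r-ks\ge4$.
\end{itemize}
Neither increases the score, and the process stops. Every ascent then has $k\ge k_0$. Moreover, either both of its depths are at most $2$, or $k=k_0$ and $d+d'\le\rho$.

Next we raise every depth $1$ to $2$. If the other depth of its ascent is at least $3$, we also lower that depth by one, and the price of the ascent is unchanged. Otherwise the correction of the ascent rises to at most $4-r+ks\le3k$. The ascent has at least $k$ gaps of $Q_3$, so each raise adds at most $3c$ to its price. Each raise also saves $a\ge6c$. This leaves a reserve of $3c$ for the adjacent descent, whose price we have not yet updated for the raise. All depths now lie in $[2,\rho-2]$.

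\emph{Step 5: The descents.} Consider a descent of type $B+jA$ with new depths $d,d'$, of which $o\in\{0,1,2\}$ were raised. Put $w=d+d'-s$ and $\bar w=(w+jr)/(j+1)$. Since $B+jA\le(j+1)B$, its price before the raises is at least the left side of
\begin{equation}\label{eq:descent}
(j+1)\,\varphi\Big(\bar w-\frac{o}{j+1}\Big)\ \ge\ \varphi(w)+j\varphi(\ell)-3co.
\end{equation}
To prove (\ref{eq:descent}), note that $w\le2\rho-4-s\le\rho-1<r$, so $\bar w\ge w$. For $j\ge1$ we also have $\bar w\ge(w+r)/2\ge(4+\ell)/2>\ell$. This settles $o=0$. If $o>0$, one depth equals $2$, so $w\le\ell\le3$. Then (\ref{eq:descent}) follows from the slope bound on $\varphi$, applied at $w$ if $j=0$ and at $\ell$ if $j\ge1$.

Replace the descent by one of type $B$ with the new depths, whose price is $\varphi(w)$. By (\ref{eq:descent}) and (\ref{eq:assume}), the score rises by at most $3co$, which the reserve covers.

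\emph{Step 6: Extracting a candidate.} All descents now have type $B$. Let $\theta=\varphi(5-s)-\varphi(4-s)$. By convexity, a descent whose depths add up to $\delta$ has price at least $\varphi(4-s)+(\delta-4)\theta$. Each marked point belongs to one descent and one ascent. Hence some ascent, of type $A+kB$ and with depths adding up to $\delta$, satisfies
\begin{equation}\label{eq:lap}
F(A+kB,\delta-r+ks)+\varphi(4-s)+(\delta-4)\theta-\kappa\big(m_A+(k+1)m_B\big)\le0.
\end{equation}
By Step 4, $C(k,\delta)$ is a candidate. For $\delta\in\{4,5\}$, the left side of (\ref{eq:lap}) is its score, and we are done.

If $\delta=6$, then $k=k_0$, $\rho=6$ and $s=3$. The first term of (\ref{eq:lap}) vanishes, and $\theta$ is the cost of the second greedy change in $F(B,-2)$. If $F(A+k_0B,-1)\le\theta$, then $C(k_0,5)$ has score at most $0$. This condition holds if $A+k_0B\ge(1,1)$, because the cheapest change is then available.

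Otherwise $k_0=0$ and $A=(0,1)$, so $m_B=1$. The condition still holds if one of the first two greedy changes is made to a gap of $Q_2$. If both are made to the single gap of $Q_3$, then $\theta\ge c\ge F(A+B,1)$. In that case (\ref{eq:lap}) shows that $C(1,4)$ has score at most $0$. \hfill$\Box$

\subsection{Finding the optimal $k$}\label{sec:k}

For integers $i,j\ge0$ with $im_B+jn_B<s$, define
\[
k_{ij}=\frac{r-4+im_A+jn_A}{s-im_B-jn_B}.
\]
There are at most six such numbers, since $i+j\le2$.

\begin{theorem}\label{thm:k}
Theorem \ref{thm:avg} remains true when $k$ is restricted to the values $\lfloor k_{ij}\rfloor$ and $\lfloor k_{ij}\rfloor+1$.
\end{theorem}

{\noindent\bf Proof.} Use the value of $q$ and the greedy spacings from the proof of Claim \ref{cl:6}. Since $k_0=\lfloor k_{00}\rfloor$, we may assume that some $C(k,4)$ with $k>k_0$ is optimal, and that the least such $k$ exceeds $k_0+1$. The score of $C(k,4)$ is
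\[
S(k)=F(A+kB,4-r+ks)+\varphi(4-s)-\kappa\big(m_A+(k+1)m_B\big).
\]
Candidates have nonnegative scores, so $S(k-1)>0=S(k)\le S(k+1)$. As a function of a real variable, $S$ thus has a breakpoint in $(k-1,k+1)$.

The greedy changes proceed in rounds. So for $e\ge0$, the function $F((m,n),e)$ is piecewise linear, with breaks only on planes $e=im+jn$ with integers $i,j\ge0$. The line defining $S$ crosses such a plane at $k'>0$ only if
\[
k'(s-im_B-jn_B)=r-4+im_A+jn_A
\]
with a nonzero coefficient on the left. The right side is nonnegative, so the coefficient is positive and $k'=k_{ij}$. \hfill$\Box$

\medskip
{\noindent\bf Remark.} If $m_B,n_B\ge3$, only $k_{00}$ can be present. For each $q$, the visit counts are then among $B$, $A+(k_0+1)B$ and $A+(k_0+2)B$.

\begin{theorem}\label{thm:poly}
Let $\gamma=1$. For all rational rates, the optimal cost and a description of an optimal cycle can be computed in time polynomial in the number of digits of the rates. The number of cycles to be compared is bounded by an absolute constant.
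\end{theorem}

{\noindent\bf Proof.} If $a\ge6b$, compute $p$ and $q_0$ by integer square roots. For both values of $q$, run the Euclidean algorithm, using division for repeated subtractions. Then list the candidates of Theorem \ref{thm:k} with all allowed spacings. Within a block, the gaps of each queue take at most two adjacent values, so the cost is computed directly from the equality in (\ref{eq:split}).

Now let $a<6b$, so that $p\in\{2,3\}$. This range is elementary, and we make no attempt to shorten the list. Take the cycle from the proof of Theorem \ref{thm:any}. Every gap of $Q_2$ is at most $15$. Otherwise we could give $Q_2$ a visit of $Q_1$ near the middle of the gap, saving at least $7\cdot9\,b$ at a cost of at most $9a<54b$. No age vector repeats, so the number of visits to $Q_3$ is bounded by an absolute constant.

Consider the gaps of $Q_2$ that lie inside one gap of $Q_3$. By the equality in (\ref{eq:split}), they can be reordered freely. Among any $p$ of them, some nonempty subset has a sum divisible by $p$, and can be replaced by gaps of length $p$ at no extra cost. So we may assume that all but at most two of them equal $p$, and that those equal to $p$ come first.

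Suppose that two gaps of $Q_3$ both contain visits to $Q_2$ and differ by more than $p$. If the longer one contains two inner gaps of length $p$, then moving one to the shorter lowers the cost of $Q_3$ and changes no other cost. Hence the numbers of such inner gaps differ by at most an absolute constant. It follows that an optimal cycle arises from a word of bounded length by inserting $(1^{p-1}2)^k$ after the first $2$ in every gap of $Q_3$ that contains a $2$, with a common $k\ge0$.

For each such word and $k\ge1$, the length $T$ is affine in $k$, and the cost per cycle is quadratic with a positive leading coefficient. The average cost thus has the form $c_1T+c_2+c_3/T$ with $c_1>0$. The best $k\ge1$ is found with an integer square root and is compared with $k=0$. \hfill$\Box$

\section{Numerical example}\label{sec:num}

Let $(a,b,c)=(119,2,1)$, so that $p=11$ and $q_0=15$. With $q=15$ we obtain $A=(1,1)$, $B=(2,3)$, $r=4$ and $s=3$. Then $k_{00}=0$ and $k_{10}=1$, so $k\in\{0,1,2\}$. Table \ref{tab} lists the candidates with their best spacings. Their costs are below $\mu_b+15c$, so Claim \ref{cl:6} shows that $q=16$ is not needed.

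\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Candidate & Visits to $Q_2$ & Gaps of $Q_3$ & Length & Average cost\\ \hline
$C_B$ & 3 & 16, 16 & 32 & $1145/32\approx35.781$\\
$C(0,4)$ & 4 & 15, 14, 15 & 44 & $1574/44\approx35.773$\\
$C(1,4)$ & 7 & 16, 16, 16, 14, 15 & 77 & $2754/77\approx35.766$\\
$C(2,4)$ & 10 & 16, 16, 16, 16, 16, 14, 15 & 109 & $3899/109\approx35.771$\\ \hline
\end{tabular}
\caption{Candidates for the rates $(119,2,1)$}\label{tab}
\end{table}

The candidate $C(1,4)$ is optimal. It visits $Q_2$ at the multiples of $11$, and $Q_3$ at the times $14,30,46,60,75$ modulo $77$. In contrast with the two-queue policy, the slowest queue is visited five times per cycle and at three different intervals.

\end{document}
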